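# Ergodic Twins of the Chinese Restaurant Process: identical finite-size statistics, an evaporating condensate and a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Chinese Restaurant Process (CRP) with $0<\alpha<1$ and $\theta>0$, each realization keeps a condensate forever and settles on its own value of $s=N/T^\alpha$, where $N$ counts tables and $T$ customers. We determine how far these two properties extend. Let each seating probability at time $T$ change by a relative amount of at most $\varepsilon_T\le1/2$. If $\sum_T\varepsilon_T/T$ converges, both properties survive. If it diverges, we construct a rule, depending only on the current table sizes, for which both fail although the unordered sizes have *exactly* the CRP law at every $T$. Time averages with weights $\varepsilon_T/T$ then converge almost surely to ensemble averages, and the share of the largest table has lower limit 0 and upper limit 1. Under the same condition a second rule, which uses memory, also reproduces the one-step transitions of the unordered sizes and makes their tail $\sigma$-field trivial.

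---

Words in texts, protein domains in genomes and many other collections fall into classes whose sizes follow a power law with exponent below two. Such data are usually snapshots, while the models that explain them are growth laws. It is therefore important to know what snapshots can tell us about the history of a single system.

The reference model is the Pitman-Yor, or Chinese Restaurant Process (CRP) [1,2]. Bassetti, Zarei, Cosentino Lagomarsino and Bianconi [3] argued that it is always in a condensed state. They also studied the occupation distribution $F(k,N,T)$ for $T$ customers at $N$ tables, and found a cutoff governed by $s=N/T^\alpha$. Since $s$ converges to a random limit, each realization has its own cutoff. Later work describes this convergence in great detail [4–6].

It is known that the same snapshots can come from a very different dynamics. The Feller coupling [7] achieves this for $\alpha=0$, a renewal process [8] for $\theta=0$, and the self-similar compositions of Gnedin and Pitman [9] for the whole family. In these constructions a customer can only join the newest table or open another one, so preferential attachment is lost. They leave open whether the finite-size statistics of the CRP, together with a seating rule that is asymptotically the CRP rule, force a frozen $s$ and a permanent condensate.

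In this Letter we show that they do not, and we find the exact tolerance. First, we prove that both properties persist if the relative errors $\varepsilon_T$ in the seating probabilities satisfy $\sum_T\varepsilon_T/T<\infty$. Second, for every tolerance with a divergent sum, for instance $\varepsilon_T\sim1/\log T$, we build a Markov rule that changes no single-time statistic of the unordered sizes and yet is ergodic. A single realization then passes through the whole family of cutoffs of Ref. [3], and its condensate evaporates and re-forms infinitely often.

*Setting and results.* Fix $0<\alpha<1$ and $\theta>0$. At time $T$ the tables, in order of creation, hold $k_1,\dots,k_N$ customers. The CRP starts from one customer and seats the next one with probabilities

$$
p_l=\frac{k_l-\alpha}{T+\theta}\quad(l\le N),\qquad p_{N+1}=\frac{\alpha N+\theta}{T+\theta}. \tag{1}
$$

Let $\lambda(T)$ be the unordered list of sizes and $\pi_T$ its law under (1). Put $s(T)=N(T)/T^\alpha$ and $x(T)=(k_1/T,\dots,k_N/T,0,\dots)$. The vector $x(T)$ lies in $D=\{x:x_l\ge0,\ \sum_l x_l\le1\}$, which we equip with the $\ell^2$ norm. Decreasing rearrangement, $x\mapsto x^\downarrow$, maps $D$ onto a closed set $D^\downarrow$ and does not increase distances.

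Given numbers $\varepsilon_T\in[0,1/2]$, define the clock

$$
\tau(T)=\sum_{t=1}^{T-1}\frac{\varepsilon_t}{t}.
$$

Consider any process that seats customers one at a time, with conditional probabilities $\tilde p_l$ given the whole past. We call it

- **$\varepsilon$-close** if always $|\tilde p_l/p_l-1|\le\varepsilon_T$;
- a **twin** if $\lambda(T)$ has law $\pi_T$ for every $T$;
- **memoryless** if $\tilde p_l$ depends only on $\lambda(T)$ and $k_l$, with $k_{N+1}=0$.

A memoryless rule may depend on $T=\sum_l k_l$, but it knows neither the ages nor the labels of the tables. Every twin has the same $F(k,N,T)$ as the CRP, and the same joint law of $N$ and $k_{\max}$ at each time.

**Theorem 1.** *For any $\varepsilon$-close process, almost surely,*

$$
|\log s(T')-\log s(T)|\le\alpha\,[\tau(T')-\tau(T)]+o(1)
$$

*as $T\to\infty$, uniformly in $T'\ge T$. If $\tau(\infty)<\infty$, then $s(T)$ and every share $x_l(T)$ converge almost surely to finite positive limits, and the limit of $s(T)$ is not constant.*

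In the next statement $\mu$ is the Poisson-Dirichlet law $\mathrm{PD}(\alpha,\theta)$ on $D^\downarrow$, and $S(P)=\Gamma(1-\alpha)\lim_j jP_j^\alpha$.

**Theorem 2.** *If $\tau(\infty)=\infty$, there is a memoryless $\varepsilon$-close twin such that, almost surely,*

$$
\frac1{\tau(T)}\sum_{t<T}\frac{\varepsilon_t}{t}\,f\big(s(t),x^\downarrow(t)\big)\longrightarrow\int f\big(S(P),P\big)\,\mu(dP) \tag{2}
$$

*for every bounded continuous $f$ on $(0,\infty)\times D^\downarrow$. In particular, almost surely every positive number is a limit point of $s(T)$, and*

$$
\liminf_{T\to\infty}\frac{k_{\max}}{T}=0,\qquad\limsup_{T\to\infty}\frac{k_{\max}}{T}=1 .
$$

**Theorem 3.** *If $\tau(\infty)=\infty$, there is an $\varepsilon$-close twin, with memory allowed, such that $(\lambda(T),\lambda(T+1))$ has the CRP law for every $T$ and the tail $\sigma$-field of $(\lambda(T))_{T\ge1}$ is trivial.*

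For constant $\varepsilon>0$, Eq. (2) is an average in $\log T$. The fluctuations across realizations at fixed $T$ are those of the CRP. What changes is that each realization now explores them.

We use four published facts.

**(F1)** The CRP is exchangeable, and $x^\downarrow(T)$ converges almost surely to a sequence $P$ of law $\mu$. Given $P$, the partition is that of customers choosing tables independently with probabilities $P_j$. Hence $E\|x^\downarrow(T)-P\|^2\le1/T$. Moreover $EN(T)=O(T^\alpha)$, $s(T)\to S(P)$ almost surely, and $S(P)$ has a positive density on $(0,\infty)$ [1, Ch. 3].

**(F2)** The first two size-biased picks from $P$ have a positive density on the triangle $\Delta=\{(\xi,\eta):\xi,\eta>0,\ \xi+\eta<1\}$. The other entries, ranked and normalized, are independent of these two and have law $\mathrm{PD}(\alpha,\theta+2\alpha)$ [1,2].

**(F3)** The law $\mu$ has the same null sets as $\mathrm{PD}(\alpha,0)$. Under the latter, the ratios $R_j=P_{j+1}/P_j$ are independent $\mathrm{Beta}(j\alpha,1)$ variables [2].

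**(F4)** Let $(\Phi^g)$ be a countable family of $\mu$-preserving maps whose only common bounded invariant functions are constant almost everywhere. Let $q$ be a probability law charging every $g$. Then the map $((g_0,g_1,\dots),P)\mapsto((g_1,g_2,\dots),\Phi^{g_0}P)$ is ergodic for $q^{\mathbb N}\otimes\mu$ [10].

Below, $C$ denotes constants depending only on $\alpha$ and $\theta$, and $\kappa=\min(1/2,1-\alpha)$.

*Summable perturbations leave the CRP frozen.* We prove Theorem 1 by a standard urn martingale. The variable $Y_t=N(t)+\theta/\alpha$ increases by one with probability $\alpha Y_t(1+r_t)/(t+\theta)$, where $r_t=\tilde p_{N+1}/p_{N+1}-1$. The digamma function satisfies $\psi(Y+1)-\psi(Y)=1/Y$, so

$$
M_T=\psi(Y_T)-\alpha\sum_{t<T}\frac{1+r_t}{t+\theta}
$$

is a martingale. The squared increments of $\psi(Y_T)$ sum to at most $\sum_{j\ge0}(Y_1+j)^{-2}\le C$. Thus $M_T$ is bounded in $L^2$ and converges. Since $r_t\ge-1/2$, this forces $Y_T\to\infty$, and then $\psi(Y_T)-\log Y_T\to0$. We conclude that

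$$
\log s(T)-\alpha\sum_{t<T}\frac{r_t}{t}\quad\text{converges almost surely to a finite limit.} \tag{3}
$$

As $|r_t|\le\varepsilon_t$, this gives the inequality in Theorem 1, and the convergence of $s(T)$ when $\tau(\infty)<\infty$. For table $l$, repeat the argument from its creation time, with $Y_t=k_l-\alpha$ and the prefactor $\alpha$ replaced by 1.

Finally, the event $N(T)=T$ has positive probability. Given this event, Chebyshev's inequality for $M_\infty-M_T$ yields

$$
\log s(\infty)\ge(1-\alpha)\log T-\alpha\tau(\infty)-C
$$

with probability at least $1/2$. So $s(\infty)$ has unbounded support. ∎

*Seating rules that preserve the law at every size.* Write a memoryless rule as $\tilde p_l=p_l(1+r_l)$. For a partition $\nu$ of $T+1$, let $r^{(l)}(\nu)$ be the value of $r$ for the move that restores $\nu$ after one customer is removed from its $l$th table. In the CRP, given $\lambda(T+1)=\nu$, the last customer is a uniformly chosen one. Hence one perturbed step started from $\pi_T$ gives $\nu$ the probability

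$$
\pi_{T+1}(\nu)\Big[1+\frac1{T+1}\sum_l\nu_l\,r^{(l)}(\nu)\Big].
$$

The rule is therefore normalized and maps $\pi_T$ to $\pi_{T+1}$ exactly when

$$
\sum_{l\le N}(k_l-\alpha)r_l+(\alpha N+\theta)r_{N+1}=0,\qquad\sum_l\nu_l\,r^{(l)}(\nu)=0, \tag{4}
$$

for all partitions $k$ of $T$ and $\nu$ of $T+1$. Among rules with the same arguments as (1), these conditions leave no freedom.

**Proposition.** *The CRP is the only twin for which $\tilde p_l$ is a function of $(k_l,N,T)$.*

*Proof.* The probability that step $T$ opens table $N+1$ is $\Pr(N(T+1)>N)-\Pr(N(T)>N)$, the same for all twins. So $r$ vanishes on moves that open a table.

Fix $N\le T$ and write $r_l=f(k_l)$, with $f(0)=0$. For $N=1$, normalization gives $f(T)=0$. For $N\ge2$ put $m=T+2-N$, so that the possible sizes are $1,\dots,m-1$. On partitions $(a,b,1,\dots,1)$ with $N$ parts, Eqs. (4) read

$$
\begin{aligned}
(a-\alpha)f(a)+(b-\alpha)f(b)+(N-2)(1-\alpha)f(1)&=0&&(a+b=m),\\
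af(a-1)+bf(b-1)&=0&&(a+b=m+1).
\end{aligned}
$$

With $a=1$, the second gives $f(m-1)=0$, and then the first gives $f(1)=0$. If $f(j)=0$ with $j\le m-2$, the second gives $f(m-j-1)=0$ and the first gives $f(j+1)=0$. ∎

We must thus let the attraction of a table depend on the sizes of the others. Our device is to add a circulation to the probability current, as is done to accelerate Markov samplers without changing their stationary law [11]. Here the law changes with $T$ and every move must add a customer.

Let $g$ be a smooth function with compact support in $\Delta$, extended by zero. For the step $T\to T+1$ put $G(a,b)=g(a/T,b/T)$. Set $\beta=\theta+2\alpha$, $\hat a=a-\alpha$, $\hat b=b-\alpha$, $\hat c=c+\beta$, and define

$$
\begin{aligned}
U(a,b,c)&=\big[b\hat c\,G(a,b-1)-c\hat b\,G(a,b)\big]/T,\\
V(a,b,c)&=\big[c\hat a\,G(a,b)-a\hat c\,G(a-1,b)\big]/T,\\
W(a,b,c)&=\big[a\hat b\,G(a-1,b)-b\hat a\,G(a,b-1)\big]/T.
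\end{aligned} \tag{5}
$$

Each ordered pair $(i,j)$ of occupied tables contributes $U$ to table $i$, $V$ to table $j$, and $W$ to every other choice, including the new table:

$$
u_l=\sum_{i\ne j}\big[1_{l=i}\,U+1_{l=j}\,V+1_{l\ne i,j}\,W\big](k_i,k_j,T-k_i-k_j). \tag{6}
$$

The **$g$-rule** is $\tilde p_l=p_l(1+\varepsilon_Tu_l)$. It is memoryless, and it is $\varepsilon$-close if $|u_l|\le1$.

**Lemma 1.** *The $g$-rule satisfies (4) at every $T$.*

*Proof.* In each of the following sums the six terms coming from (5) cancel in pairs:

$$
\hat a\,U(a,b,c)+\hat b\,V(a,b,c)+\hat c\,W(a,b,c)=0, \tag{7}
$$

$$
a\,U(a-1,b,c)+b\,V(a,b-1,c)+c\,W(a,b,c-1)=0. \tag{8}
$$

For a pair $(i,j)$, the other choices have total CRP weight $c-\alpha(N-2)+\alpha N+\theta=\hat c$. So the first sum in (4) is $\varepsilon_T$ times a sum of expressions (7).

Likewise the second sum is $\varepsilon_T$ times the sum of (8) over pairs of tables of $\nu$, with $(a,b,c)=(\nu_i,\nu_j,T+1-\nu_i-\nu_j)$. If removing a customer empties a table, the pairs containing that table are absent from (6). This does not affect the sum, because $U(0,b,c)=V(a,0,c)=0$. ∎

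*Large restaurants follow incompressible flows.* Put $(\xi,\eta,\zeta)=(a,b,c)/T$, with $\zeta=1-\xi-\eta$. Up to uniform errors $O(1/T)$, the functions (5) equal

$$
\begin{aligned}
\bar U&=-\eta\zeta\,\partial_\eta g+(\beta\eta+\alpha\zeta)g,\\
\bar V&=\xi\zeta\,\partial_\xi g-(\beta\xi+\alpha\zeta)g,\\
\bar W&=\xi\eta\,(\partial_\eta g-\partial_\xi g)+\alpha(\eta-\xi)g.
\end{aligned}
$$

They satisfy $\xi\bar U+\eta\bar V+\zeta\bar W=0$. With $\rho=(\xi\eta)^{-1-\alpha}\zeta^{\beta-1}$ and $\Psi=\xi\eta\zeta\rho g$, differentiation gives

$$
\rho\,\xi\bar U=-\partial_\eta\Psi,\qquad\rho\,\eta\bar V=\partial_\xi\Psi. \tag{9}
$$

Define $v_l(x)$ by (6), with $\bar U,\bar V,\bar W$ evaluated at $(x_i,x_j)$, and let $w(x)=\sum_{i\ne j}\bar W(x_i,x_j)$. For some $\delta=\delta(g)>0$, only shares of at least $\delta$ enter the pairs that contribute to $u_l$ or $v_l$. So there are at most $\delta^{-2}$ such pairs, and $v_l=w$ whenever $x_l<\delta$.

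All these quantities are linear in $g$. Multiplying $g$ by a sufficiently small constant therefore ensures that, for all $T$, all configurations, all $l$ and all $x,x'\in D$,

$$
|u_l|\le1,\quad|u_l-v_l(x(T))|\le\frac1T,\quad|v_l(x)|\le\frac\kappa4,\quad|v_l(x)-v_l(x')|\le\frac\kappa4\|x-x'\|.
$$

We then call $g$ **small**. The last two bounds also hold for $w$.

For small $g$, the vector field $X_l(x)=x_lv_l(x)$ has norm at most 1 and Lipschitz constant at most $\kappa/2$ on $D$. The same formula defines a locally Lipschitz field on all of $\ell^2$. Its solutions have the form $x_l(\sigma)=x_l(0)\exp\int_0^\sigma v_l$, and the total mass $m=\sum_lx_l$ obeys $\dot m=(m-1)w$. Solutions starting in $D$ thus stay in $D$ in both time directions. They define a flow $\Phi^g_\sigma$ with Lipschitz constant at most $e^{\kappa|\sigma|/2}$.

The field is symmetric in the coordinates and ignores zero coordinates. By uniqueness, distinct coordinates never meet. Hence the flow commutes with decreasing rearrangement. Over a bounded time, all sufficiently small coordinates are multiplied by one common factor, so

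$$
\log S(\Phi^g_\sigma P)=\log S(P)+\alpha\int_0^\sigma w(\Phi^g_{\sigma'}P)\,d\sigma'. \tag{10}
$$

**Lemma 2.** *Let $g$ be small. If a twin uses the $g$-rule for $T\le t<T'$, and $\tau(T')-\tau(T)\le2$, then*

$$
E\max_{T\le t\le T'}\big\|x^\downarrow(t)-\Phi^g_{\tau(t)-\tau(T)}\,x^\downarrow(T)\big\|\le CT^{-\kappa}. \tag{11}
$$

*Moreover, $\Phi^g_\sigma$ preserves $\mu$ for every $\sigma$.*

*Proof.* If customer $t+1$ chooses table $I$, then $x(t+1)-x(t)=(e_I-x(t))/(t+1)$, where $e_I$ is a unit coordinate vector. From (1), $\sum_l|p_l-x_l|=2(\alpha N+\theta)/(t+\theta)$. Also,

$$
\tilde p_l-x_l-\varepsilon_tX_l=(p_l-x_l)(1+\varepsilon_tu_l)+\varepsilon_tx_l(u_l-v_l).
$$

Consequently

$$
x(t+1)-x(t)=\frac{\varepsilon_t}{t}X(x(t))+m_t+d_t,
$$

where the $m_t$ are martingale differences with $\|m_t\|\le2/t$, and $\|d_t\|\le CN(t)/t^2$. The flow sampled at the times $\tau(t)$ obeys the same recursion, with $m_t+d_t$ replaced by an error of norm at most $t^{-2}$. By the discrete Gronwall inequality, the two paths differ by at most

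$$
e^{\kappa}\Big[\max_{t}\Big\|\sum_{T\le j<t}m_j\Big\|+\sum_{T\le j<T'}\big(\|d_j\|+j^{-2}\big)\Big].
$$

Doob's inequality bounds the mean of the first term by $CT^{-1/2}$. The second has mean at most $CT^{\alpha-1}$, because a twin has $EN(t)\le Ct^\alpha$. Rearranging the coordinates gives (11).

For the invariance, fix $\sigma\in(0,1]$ and take $\varepsilon\equiv1/2$. Run the CRP until $T$, and then the $g$-rule until the first $T'$ with $\tau(T')-\tau(T)\ge\sigma$. By Lemma 1 and (F1), both $x^\downarrow(T)$ and $x^\downarrow(T')$ converge in law to $\mu$ as $T\to\infty$. By (11), the second limit is also the image of $\mu$ under $\Phi^g_\sigma$. The group property extends the result to all $\sigma$. ∎

*The flows have no common conserved quantity.* Call an open rectangle $O$ rational if it has rational corners and its closure lies in $\Delta$. For each such $O$ choose a countable set of functions that is dense in $C_c^\infty(O)$ in the $C^1$ norm. Let $\mathcal G$ consist of all rational multiples of these functions that are small. It is countable, contains 0, and is closed under $g\mapsto-g$ and $g\mapsto g/m$ for positive integers $m$. Write $\Phi^g=\Phi^g_1$, so that $\Phi^{g/m}=\Phi^g_{1/m}$ and $\Phi^{-g}=(\Phi^g)^{-1}$.

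**Lemma 3.** *If $h$ is bounded and measurable, and $h\circ\Phi^g=h$ holds $\mu$-almost everywhere for each $g\in\mathcal G$, then $h$ is constant $\mu$-almost everywhere.*

*Proof.* Fix $n\ge1$. Describe $P$ by $(\xi,\eta)=(P_n,P_{n+1})$ and by the sequence $Q$ of its other entries, divided by $\zeta=1-\xi-\eta$. Given $P$, the first two size-biased picks are $P_n$ and $P_{n+1}$ with positive probability. By (F2), the law of $(\xi,\eta,Q)$ therefore has the same null sets as $d\xi\,d\eta\otimes\mathrm{PD}(\alpha,\beta)$ restricted to $(\xi,\eta)\in O_Q$, where

$$
O_Q=\{(\xi,\eta)\in\Delta:\ \zeta Q_{n-1}>\xi>\eta>\zeta Q_n\},\qquad Q_0=\infty .
$$

The set $O_Q$ is open and convex. We first show that $h_Q=h(\cdot,\cdot,Q)$ is constant on it.

Call a rational rectangle $O=(\xi_-,\xi_+)\times(\eta_-,\eta_+)$ suitable for $Q$ if $\eta_+<\xi_-$, and if $\zeta Q_{n-1}>\xi_+$ and $\zeta Q_n<\eta_-$ throughout its closure. Suitable rectangles lie in $O_Q$ and cover it. On such a rectangle, $(P_n,P_{n+1})$ is the only ordered pair of entries that belongs to $O$.

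Take $g\in\mathcal G$ supported in a suitable $O$. Started from $(\xi,\eta)\in O$, the flow fixes $Q$ and moves $(\xi,\eta)$ with velocity $(\xi\bar U,\eta\bar V)$. By (9), this planar flow $\varphi_\sigma$ preserves $O$ and the measure $\rho\,d\xi\,d\eta$. By Fubini's theorem, for almost every $Q$ for which $O$ is suitable, $h_Q\circ\varphi_{1/m}=h_Q$ almost everywhere on $O$, for all $m$. Hence

$$
\int_Oh_Q\;m\,(\chi\circ\varphi_{1/m}-\chi)\,\rho\,d\xi\,d\eta=0
$$

for each coordinate function $\chi=\xi,\eta$. Letting $m\to\infty$ and using (9) gives

$$
\int_Oh_Q\,\partial_\eta\Psi\,d\xi\,d\eta=\int_Oh_Q\,\partial_\xi\Psi\,d\xi\,d\eta=0 .
$$

By linearity and density this holds for all $\Psi\in C_c^\infty(O)$. So $h_Q$ has zero distributional gradient on $O$, and is constant there almost everywhere. There are only countably many rectangles and $O_Q$ is connected. Thus $h$ is almost surely a function of $Q$, for every $n$.

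We now pass to the ratios of (F3). For $n=1$, $Q$ is a function of $(R_j)_{j\ge3}$, and hence so is $h$. For $n\ge2$, $Q$ is a function of

$$
R_1,\dots,R_{n-2},\quad R_{n-1}R_nR_{n+1},\quad R_{n+2},R_{n+3},\dots
$$

Suppose that $h$ is a function of $(R_j)_{j\ge n}$ for some $n\ge2$. Fix all ratios other than $R_{n-1},R_n,R_{n+1}$. For almost every such choice, the two descriptions of $h$ give an identity

$$
h_1(r_n,r_{n+1})=h_2(r_{n-1}r_nr_{n+1})\quad\text{almost everywhere on }(0,1)^3 .
$$

So for almost every $(r_n,r_{n+1})$, the function $h_2$ equals the number $h_1(r_n,r_{n+1})$ almost everywhere on $(0,r_nr_{n+1})$. Any two such intervals overlap, so $h_1$ is constant almost everywhere. Therefore $h$ is a function of $(R_j)_{j\ge n+2}$.

By induction, $h$ agrees almost surely with a tail function of the ratios. Kolmogorov's zero-one law and (F3) finish the proof. ∎

*An ergodic twin with an evaporating condensate.* We now prove Theorem 2. Let $T_n$ be the first time with $\tau(T_n)\ge n$. Since $\varepsilon_t\le1/2$, these times increase strictly and satisfy

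$$
T_n\ge e^{2n-1},\qquad0\le\tau(T_n)-n\le1/T_n .
$$

Fix a law $q$ that charges every element of $\mathcal G$, with $q(g)=q(-g)$ and $q(0)\ge1/2$. Draw $\omega=(g_0,g_1,\dots)$ independently from $q$, and use the $g_n$-rule on the block $T_n\le T<T_{n+1}$. By Lemma 1, each *fixed* $\omega$ defines a memoryless $\varepsilon$-close twin. We show that almost every $\omega$ satisfies (2).

The first step is to attach an exact orbit to each realization, by the shadowing method of stochastic approximation [12]. Fix $\omega$ and put

$$
\Theta_\sigma=\Phi^{g_n}_{\sigma-n}\circ\Phi^{g_{n-1}}\circ\cdots\circ\Phi^{g_0},\qquad n=\lfloor\sigma\rfloor .
$$

This map and its inverse preserve $\mu$ and have Lipschitz constant at most $e^{\kappa\sigma/2}$. By Lemma 2,

$$
E\|x^\downarrow(T_{n+1})-\Phi^{g_n}x^\downarrow(T_n)\|\le Ce^{-2\kappa n}.
$$

The points $Z_n=\Theta_n^{-1}x^\downarrow(T_n)$ therefore satisfy $E\|Z_{n+1}-Z_n\|\le Ce^{-3\kappa n/2}$. They converge almost surely to some $Z$, with $E\|Z_n-Z\|\le Ce^{-3\kappa n/2}$. Applying $\Theta_{\tau(t)}$ and using Lemma 2 again, we get

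$$
E\max_{T_n\le t<T_{n+1}}\|x^\downarrow(t)-\Theta_{\tau(t)}Z\|\le Ce^{-\kappa n}. \tag{12}
$$

In particular these maxima are almost surely summable over $n$.

By (F1), $x^\downarrow(T_n)$ can be coupled to a variable of law $\mu$ at mean distance at most $T_n^{-1/2}$. The same then holds for $Z_n$, at mean distance at most $e^{\kappa n/2}T_n^{-1/2}\to0$. So $Z$ has law $\mu$ for every $\omega$, and the pair $(\omega,Z)$ has law $q^{\mathbb N}\otimes\mu$.

The second step is to show that the number of tables follows the same orbit. This needs an argument because $S$ is not continuous. In (3) we have $r_t=\varepsilon_tu_{N+1}$, and $|u_{N+1}-w(x^\downarrow(t))|\le1/t$. Hence

$$
\Big|\frac{r_t}{t}-\int_{\tau(t)}^{\tau(t+1)}w(\Theta_\sigma Z)\,d\sigma\Big|\le\frac{\varepsilon_t}{t}\Big(\|x^\downarrow(t)-\Theta_{\tau(t)}Z\|+\frac2t\Big).
$$

The right side is almost surely summable by (12), since each block has total weight at most 2. Comparing (3) with (10), we see that

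$$
\Lambda=\lim_{T\to\infty}\big[\log s(T)-\log S(\Theta_{\tau(T)}Z)\big] \tag{13}
$$

exists almost surely.

To identify $\Lambda$, write $d(A,B)=E\min(1,|A-B|)$. Given $\gamma>0$, choose a bounded Lipschitz function $h$ on $D^\downarrow$ with $d(\log S(P),h(P))\le\gamma$ for $P$ of law $\mu$. The quantity $d(\log s(T),h(x^\downarrow(T)))$ has the same value as in the CRP, so by (F1) its limit is at most $\gamma$. Next, $d(h(x^\downarrow(T)),h(\Theta_{\tau(T)}Z))\to0$ by (12). Finally $d(h(\Theta_{\tau(T)}Z),\log S(\Theta_{\tau(T)}Z))\le\gamma$, because $\Theta_{\tau(T)}Z$ has law $\mu$. Thus $d(\Lambda,0)\le2\gamma$ for every $\gamma$, and $\Lambda=0$.

The last step is the ergodic theorem. Let $f$ be bounded and Lipschitz in $(\log s,x)$. By Lemma 3 and (F4), Birkhoff's theorem applied to the function $\int_0^1f(S(\Phi^{g_0}_\sigma Z),\Phi^{g_0}_\sigma Z)\,d\sigma$ gives, almost surely,

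$$
\frac1L\int_0^Lf\big(S(\Theta_\sigma Z),\Theta_\sigma Z\big)\,d\sigma\longrightarrow\int f(S(P),P)\,\mu(dP)\qquad(L\to\infty).
$$

The integrand is Lipschitz in $\sigma$ by (10), and the mesh $\varepsilon_t/t$ tends to zero. Together with (12) and $\Lambda=0$, this yields (2) for $f$. A countable set of such functions determines weak convergence, so almost surely (2) holds for all bounded continuous $f$ at once. By Fubini's theorem we can fix one sequence $\omega$ for which this has probability one.

It follows that every open set of positive limiting measure is visited at arbitrarily large times. The law of $S$ charges every interval of $(0,\infty)$. Also $1/P_1=1+R_1+R_1R_2+\cdots$, so by (F3) the law of $P_1$ charges every neighborhood of 0 and of 1. This proves the remaining assertions. ∎

One may take $f(s,x)=f_0(s)\sum_j\chi(x_j)$ in (2), with $f_0$ bounded and continuous, and $\chi$ continuous and zero near the origin. This observable measures the occupation distribution at $k$ of order $T$, in a chosen window of $s$. In this sense one realization of the twin displays all the cutoffs of Ref. [3], each with its ensemble weight.

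*A twin that forgets its past.* The twin just built still carries the hidden variable $Z$. To prove Theorem 3 we keep the $g_n$ random and unobserved. Define

$$
Kh=\sum_{g\in\mathcal G}q(g)\,h\circ\Phi^g .
$$

By our choice of $q$, the operator $K$ is self-adjoint on $L^2(\mu)$ with $0\le K\le1$. It maps bounded Lipschitz functions to bounded Lipschitz functions. Since

$$
\langle h,(1-K)h\rangle=\tfrac12\sum_gq(g)\,\|h\circ\Phi^g-h\|^2_{L^2(\mu)},
$$

a fixed function of $K$ is invariant under every $\Phi^g$. Lemma 3, applied to its truncations, shows that it is constant. By the spectral theorem, $K^nh\to\int h\,d\mu$ in $L^2(\mu)$.

We claim that, given a time $A$ and $\gamma>0$, a twin can be continued to a time $B>A$ so that

$$
\sum_{\nu,\nu'}\big|\Pr(\lambda(A)=\nu,\lambda(B)=\nu')-\pi_A(\nu)\pi_B(\nu')\big|<\gamma . \tag{14}
$$

Let $A$ customers choose tables independently with probabilities $x_j$, each sitting alone with the remaining probability $1-\sum_jx_j$. Let $h_\nu(x)$ be the probability that they form the partition $\nu$. By inclusion-exclusion, $h_\nu$ is a polynomial in the sums $\sum_jx_j^r$ with $r\ge2$, so it is Lipschitz. By (F1), $\int h_\nu\,d\mu=\pi_A(\nu)$. Choose $n$ with

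$$
\sum_\nu\|K^nh_\nu-\pi_A(\nu)\|_{L^1(\mu)}<\gamma . \tag{15}
$$

Now run the CRP from $A$ to $T_m$, with $m$ large. Then run $n$ blocks, up to $B=T_{m+n}$, using fresh independent functions of law $q$. Let $\Theta$ be the composition of the corresponding $n$ maps. Comparing sampling with and without replacement, exchangeability gives

$$
\Pr(\lambda(A)=\nu\mid\lambda(T_m))=h_\nu(x^\downarrow(T_m))+O(A^2/T_m).
$$

Given $\lambda(T_m)$, the partitions $\lambda(A)$ and $\lambda(B)$ are independent. By Lemma 2, $E\|x^\downarrow(T_m)-\Theta^{-1}x^\downarrow(B)\|\to0$ as $m\to\infty$. By Lemma 1, $\lambda(B)$ has law $\pi_B$ whichever functions were drawn, so it is independent of $\Theta$. Therefore, with errors tending to zero in $L^1$,

$$
\Pr(\lambda(A)=\nu\mid\lambda(B))=E\big[h_\nu(\Theta^{-1}x^\downarrow(B))\mid\lambda(B)\big]+o(1)=K^nh_\nu(x^\downarrow(B))+o(1).
$$

Since $x^\downarrow(B)$ converges in law to $\mu$, the left side of (14) converges to that of (15). This proves the claim.

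Concatenate such stages, from $A_j$ to $A_{j+1}$, with $A_1=1$, $\gamma=1/j$ and independent randomness in each stage. The result is a twin. It is $\varepsilon$-close, because its seating probabilities given the past are averages of $\varepsilon$-close ones. At each time $\lambda(T)$ is independent of the function $g$ in use. Since $u_l$ is linear in $g$ and $q$ is symmetric, the perturbation averages to zero. So $(\lambda(T),\lambda(T+1))$ has the CRP law.

The sequence $\lambda$ has the Markov property at the times $A_j$. By (14), any event $\mathcal A$ determined by $\lambda(1),\dots,\lambda(A_j)$ and any tail event $\mathcal B$ satisfy

$$
|\Pr(\mathcal A\cap\mathcal B)-\Pr(\mathcal A)\Pr(\mathcal B)|\le1/j .
$$

Letting $j\to\infty$ shows that $\mathcal B$ is independent of every finite initial segment, and hence of itself. ∎

In conclusion, for $0<\alpha<1$ and $\theta>0$, a frozen value of $s$ and a permanent condensate are shared by all $\varepsilon$-close processes if and only if $\sum_T\varepsilon_T/T<\infty$. The threshold does not move if one also requires a memoryless rule and the exact CRP law at every size. Unlike the up-down chains that keep $\pi_T$ stationary at fixed $T$ [13], our twins never remove or reseat a customer. They are closer in spirit to the martingales that imitate the marginals of Brownian motion [14]. We have not determined whether a trivial tail, obtained in Theorem 3 with memory, can also be reached by a memoryless $\varepsilon$-close twin.

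---

[1] J. Pitman, *Combinatorial Stochastic Processes*, Lecture Notes in Mathematics 1875 (Springer, 2006).

[2] J. Pitman and M. Yor, Ann. Probab. **25**, 855 (1997).

[3] B. Bassetti, M. Zarei, M. Cosentino Lagomarsino and G. Bianconi, arXiv:0905.4666.

[4] A. Pereira, R. I. Oliveira and R. Ribeiro, arXiv:1806.09656.

[5] B. Bercu and S. Favaro, arXiv:2601.11216.

[6] Y. Wang, arXiv:2603.16431.

[7] R. Arratia, A. D. Barbour and S. Tavaré, *Logarithmic Combinatorial Structures: a Probabilistic Approach* (European Mathematical Society, 2003).

[8] J. Pitman, Bernoulli **3**, 79 (1997).

[9] A. Gnedin and J. Pitman, *Self-similar and Markov composition structures*, arXiv:math/0505687.

[10] S. Kakutani, in *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability* (1951), p. 247; Y. Kifer, *Ergodic Theory of Random Transformations* (Birkhäuser, 1986), Ch. I.

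[11] C.-R. Hwang, S.-Y. Hwang-Ma and S.-J. Sheu, Ann. Appl. Probab. **15**, 1433 (2005); J. Bierkens, Stat. Comput. **26**, 1213 (2016).

[12] M. Benaïm, in *Séminaire de Probabilités XXXIII*, Lecture Notes in Mathematics 1709 (Springer, 1999), p. 1.

[13] L. Petrov, arXiv:0708.1930.

[14] K. Hamza and F. C. Klebaner, *A family of non-Gaussian martingales with Gaussian marginals*, J. Appl. Math. Stoch. Anal. (2007).
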